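# Optimal shrinking rates for interval-valued estimators built on linear recursive identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guaranteed interval for the parameters of a linear regression can be obtained by bounding the error of a recursive identifier and intersecting the successive bounds. This paper determines how fast such intervals can shrink. The noise is i.i.d. and comes within $h$ of each of its known bounds with probability of order $h^\nu$. The regressors are produced by a stable reachable filter from a bounded white input, independent of the noise, whose density is bounded and is bounded below near zero. We consider all linear identifiers of a fixed order $d\ge n$ whose gains depend causally on the regressors only. For $n$ parameters, $t$ samples and a drift bound $\mu$, the best expected width is of exact order $\max\{t^{-1/\sigma_n},\mu^{1/(1+\sigma_n)}\}$, where $\sigma_n\sim\sqrt{\nu n}$ is given by a ratio of Laguerre polynomials. For uniform noise, $1/\sigma_n=1,\,2/3,\,7/13,\,34/73,\ldots$ An explicit identifier of order $n$ attains this rate. For constant parameters and $\nu\le1$, we also show that recursive least squares with forgetting factor $\lambda<1$ gives the width $\exp\big(-(1+o(1))\sqrt{2\ln(1/\lambda)\ln t/\nu}\big)$. This last result extends to stable reachable ARX models with Gaussian input.

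## 1. Introduction

Set-membership identification seeks sets which are guaranteed to contain the true parameters when the noise has known bounds. The smallest such set is defined by all the past data, so online methods replace it with something simpler. A common approach is to run a linear point-valued estimator and to bound its error. The interval estimators of [1, 2, 3] and the zonotopic Kalman filter [4] are of this kind. Worst-case theory supports the approach, since linear estimates of a scalar parameter are minimax optimal [5].

Bako, Ndiaye and Blanco [1] take recursive least squares (RLS) as the reference identifier and intersect the resulting intervals over time. They prove that the width is bounded and nonincreasing. They also observe in simulation that it improves when the forgetting factor is *small*, contrary to the usual tuning of point estimates. Their analysis does not say whether the width tends to zero, how it depends on the forgetting factor, or which reference identifier is best.

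In this paper we answer these questions for i.i.d. noise which reaches its bounds and regressors obtained by filtering a white input. The enclosures remain deterministic, and probability is used only to measure their width. For uniform noise and constant parameters, the results are as follows.

- The RLS-based interval shrinks to a point for every $\lambda\in(0,1)$, with logarithmic width asymptotic to $-\sqrt{2\ln(1/\lambda)\ln t}$ (Theorem 1).
- No linear identifier of fixed order with causal, regressor-dependent gains does better than $t^{-1/\sigma_n}$, where $\sigma_n\sim\sqrt n$. This holds however the interval is computed from the state of the identifier (Theorem 2).
- An identifier with the same update equation as RLS, but another gain, attains $t^{-1/\sigma_n}$ with $O(n^2)$ operations per sample (Theorem 3).

The last two results match up to a constant factor, and they also cover drifting parameters.

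The closest earlier results concern the exact membership set. For uniform noise and exciting regressors, it shrinks essentially like $1/t$ in every dimension [6, 7, 8, 9]. Convergence of fixed-complexity polytopes is studied in [10]. Those polytopes, like the ellipsoids of [11] and the parallelotopes of [12], are updated by rules which depend on the outputs, and Theorem 2 does not apply to them. To our knowledge, the optimal rate for the error-bounding approach has not been determined before.

**Outline.** Section 2 states the problem. Section 3 analyzes RLS. Section 4 proves the lower bound, and Section 5 constructs an identifier which attains it. Section 6 gives some numerical values and Section 7 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th basis vector, and $|A|$ is the entrywise absolute value of $A$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $n$, on the prior radius $R$ and on the laws of the noise and regressors, and in Section 3 on the fixed quantities chosen there. They never depend on $t,\mu,d,\eta$ or $\kappa$.

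## 2. Problem statement

We consider, for $t\ge1$, the system
$$y(t)=x(t)^\top\theta^\circ(t)+v(t),\qquad \theta^\circ(t)=\theta^\circ(t-1)+\delta(t),\tag{1}$$
where $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R$ are measured and the parameter trajectory is deterministic. The known bounds are
$$|v(t)|\le1,\qquad \|\theta^\circ(0)\|_\infty\le R,\qquad \|\delta(t)\|_\infty\le\mu,\tag{2}$$
with $\mu\in[0,1]$. Constant parameters correspond to $\mu=0$.

**Assumption 1.** The $v(t)$ are i.i.d., and there is $\nu>0$ such that $ch^\nu\le\mathbb P(1\pm v(t)\le h)\le Ch^\nu$ for both signs and all $h\in(0,2]$.

Uniform and truncated Gaussian noise have $\nu=1$. We call $m(t)=1-|v(t)|$ the *margin* of sample $t$.

**Assumption 2.** The regressors satisfy $x(t)=Fx(t-1)+Gu(t)$, with $x(0)$ deterministic, $F$ Schur stable and $(F,G)$ reachable. The inputs $u(t)$ are i.i.d. and independent of the noise. Their density is bounded, compactly supported, and bounded below by a positive constant near the origin.

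This covers i.i.d. regressors ($F=0$, $G=I$), finite impulse response models and orthonormal basis function models. Let $b$ be a bound on $\|x(t)\|$, and let $\mathcal F_t$ be generated by $u(1),\ldots,u(t)$.

**Definition 1.** A *linear interval estimator of order $d$* has three parts.

(a) A reference identifier
$$z(t)=A(t)z(t-1)+q(t)y(t)\in\mathbb R^d,\qquad z(0)=0,$$
where $A(t)$ and $q(t)$ are measurable functions of $x(1),\ldots,x(t)$.

(b) An interval $[\underline\xi(t),\overline\xi(t)]$, computed in any measurable way from $z(t)$ and $x(1),\ldots,x(t)$, which contains $\theta^\circ(t)$ whenever (1)–(2) hold.

(c) The componentwise intersection, started from $[-R,R]^n$,
$$\overline\theta(t)=\min\{\overline\theta(t-1)+\mu\mathbf 1,\ \overline\xi(t)\},\qquad \underline\theta(t)=\max\{\underline\theta(t-1)-\mu\mathbf 1,\ \underline\xi(t)\}.\tag{3}$$

Its widths are $w_i(t)=\overline\theta_i(t)-\underline\theta_i(t)$.

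The estimators of [1] are of this type, with $d=n$ and an identifier of the form
$$\theta(t)=\theta(t-1)+q(t)\big(y(t)-x(t)^\top\theta(t-1)\big).\tag{4}$$
The definition also covers Kalman gains, regressor-dependent forgetting, finite banks of identifiers, and linear programs which use the last $d$ samples and the initial box. It does not limit the computation spent on gains and radii.

**Problem.** Find the smallest order of $w_i(t)$ that a linear interval estimator of fixed order can achieve, and an identifier which achieves it.

### 2.1. Some preliminaries

Fix a coordinate $i$. For $g\in\mathbb R^t$, put $\rho_j=e_i-\sum_{l=j}^tg_lx(l)$. By (1),
$$\theta_i^\circ(t)=\sum_jg_j\big(y(j)-v(j)\big)+\rho_1^\top\theta^\circ(0)+\sum_j\rho_j^\top\delta(j).$$
Maximizing the unknown terms under (2) gives an upper bound on $\theta_i^\circ(t)$. This bound exceeds the true value by
$$J_t(g)=\sum_{j=1}^t\big(|g_j|+g_jv(j)\big)+\big(R\|\rho_1\|_1-\rho_1^\top\theta^\circ(0)\big)+\sum_{j=1}^t\big(\mu\|\rho_j\|_1-\rho_j^\top\delta(j)\big).\tag{5}$$
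Every term is nonnegative, and $|g_j|+g_jv(j)\ge|g_j|m(j)$.

Write $z(s)=W(s)[y(1)\cdots y(s)]^\top$, and let $\mathcal G_s\subset\mathbb R^s$ be the row space of $W(s)$. It has dimension at most $d$ and is determined by $x(1),\ldots,x(s)$. Since $W(s)=[A(s)W(s-1)\ \ q(s)]$,
$$g\in\mathcal G_s,\ j\le s\quad\Longrightarrow\quad(g_1,\ldots,g_j)\in\mathcal G_j.\tag{6}$$

**Lemma 1.** For every linear interval estimator and $t\ge1$, there are $s\in\{0,\ldots,t\}$ and $g\in\mathcal G_s$, padded with zeros, such that $\overline\theta_i(t)-\theta_i^\circ(t)\ge J_t(g)$.

*Proof.* By (3), $\overline\theta_i(t)=\overline\xi_i(s)+(t-s)\mu$ for some $s$, where $\overline\xi_i(0)=R$. If $s=0$, take $g=0$. Otherwise $\overline\xi_i(s)$ is at least the largest value of the $i$-th parameter at time $s$ over all initial parameters, drifts and noises which satisfy (2) and produce $z(s)$. This is a feasible and bounded linear program. Dualizing its equality constraint shows that its value is $\theta_i^\circ(s)+\min_{g\in\mathcal G_s}J_s(g)$. Padding the minimizer gives $\rho_j=e_i$ for $j>s$. This adds exactly $\sum_{j=s+1}^t(\mu-\delta_i(j))$ to (5), as required. ∎

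**Lemma 2.** Under Assumption 2, the following hold conditionally on $\mathcal F_t$, for all $t\ge0$.

(a) For every unit vector $(g_j)_{0\le j<n^2}$, the density of $\sum_jg_jx(t+n+j)$ is at most $C$.

(b) For some constants $t_0$ and $b_0>0$, the density of $x(t+t_0)$ is at least $c$ on the ball $\|x\|\le b_0$.

(c) For every unit $p\in\mathbb R^n$ and $L\ge1$, the density of $(p^\top x(t+n+j))_{0\le j<L}$ is at most $C^L$. This also holds for standard Gaussian inputs.

*Proof.* If a matrix $\Gamma$ of full row rank is applied to $N$ input samples, the image has density at most $C^N(\det\Gamma\Gamma^\top)^{-1/2}$. For Gaussian inputs this is immediate. Otherwise, bound the largest maximal minor of $\Gamma$ from below by the Cauchy–Binet formula, and integrate the remaining coordinates over their bounded range.

(a) Let $\Gamma_g$ multiply the inputs after time $t$, and suppose that $p^\top\Gamma_g=0$. Let $j^*$ be the last index with $g_{j^*}\ne0$. The coefficients of $u(t+n+j^*-l)$ give successively $p^\top F^lG=0$ for $l=0,\ldots,n-1$. Hence $p=0$. By compactness of the sphere, $\det\Gamma_g\Gamma_g^\top\ge c$.

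(b) By reachability, the contribution of the last $n$ inputs has density at least $c$ on a ball of some radius $2b_0$. Choose $t_0\ge n$ with $\|F^{t_0}\|b\le b_0/2$. The other inputs after time $t$ contribute at most $b_0/2$ with positive probability.

(c) Here $\Gamma\Gamma^\top$ is the covariance obtained with inputs of unit covariance. The $n$-step reachability Gramian dominates a positive multiple of the stationary one. So $\Gamma\Gamma^\top\succeq c\,\mathcal T_L$, where $\mathcal T_L$ is the Toeplitz matrix with symbol
$$\|p^\top\operatorname{adj}(I-zF)G\|^2/|\det(I-zF)|^2,\qquad|z|=1.$$
The Kolmogorov–Szegő formula [13] implies that $\det\mathcal T_L$ is at least the $L$-th power of the geometric mean of the symbol. By reachability, some entry of $p^\top\operatorname{adj}(I-zF)G$ has a coefficient of modulus at least $c$. The geometric mean of the modulus of a polynomial of degree less than $n$ is at least $2^{-n}$ times the modulus of any coefficient. Thus $\det\mathcal T_L\ge c^L$. ∎

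## 3. RLS as the reference identifier

In this section $\mu=0$. RLS with $\lambda\in(0,1)$, $P_0\succ0$ and $\theta(0)=0$ is (4) with $q(t)=P(t)x(t)$, where
$$P(t)^{-1}=\lambda^tP_0^{-1}+\sum_{j\le t}\lambda^{t-j}x(j)x(j)^\top.$$
Put $p=P(t)e_i$. Then $\theta_i(t)=\sum_jg_jy(j)$, with
$$g_j=\lambda^{t-j}p^\top x(j),\qquad\rho_1=\lambda^tP_0^{-1}p.\tag{7}$$
The untruncated interval of [1] has center $\theta_i(t)$ and radius $\|g\|_1+R\|\rho_1\|_1$. Its upper end exceeds $\theta_i^\circ$ by $U(t)=J_t(g)$.

For RLS we can also treat regressors which contain past outputs.

**Assumption 2′.** The regressors satisfy $x(t)=Fx(t-1)+Gu(t)+Hv(t-1)$, with $v(0)=0$ and $x(0),F,G$ as in Assumption 2. The inputs are i.i.d. standard Gaussian and independent of the noise.

The time-invariant ARX example of [1] satisfies Assumptions 1 and 2′ after normalization.

**Theorem 1.** Let $\mu=0$ and $\|\theta^\circ\|_\infty<R$. Suppose that Assumption 1 holds with $\nu\le1$, together with Assumption 2 or 2′. Then the intersection (3) of the untruncated RLS intervals satisfies, almost surely and for every $i$,
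$$\lim_{t\to\infty}\frac{\ln w_i(t)}{\sqrt{\ln t}}=-\sqrt{\frac{2\ln(1/\lambda)}{\nu}}.$$

*Proof.* We treat the upper excess $\min_{s\le t}U(s)$, with $U(0)=R-\theta_i^\circ$. The lower excess is handled in the same way, with opposite signs. For $\gamma>0$, put
$$\varepsilon=\varepsilon_t=\exp\Big(-\gamma\sqrt{2\ln(1/\lambda)\ln t/\nu}\Big),\qquad L=\lceil\ln\varepsilon/\ln\lambda\rceil.$$
Then
$$\prod_{k=0}^{L-1}\varepsilon\lambda^{-k}=t^{-\gamma^2/\nu+o(1)},\tag{8}$$
while $\varepsilon^{-n}$ and $(C\ln t)^{CL}$ are $t^{o(1)}$. Almost surely, the event $\mathcal B_t=\{\max_{s\le t}\|x(s)\|\le\ln t\}$ holds for all large $t$.

*Lower bound.* Let $\gamma>1$, and choose $\beta<\nu$ with $\gamma^2\beta>\nu$. On $\mathcal B_t$ we have $\|p\|\ge c/\ln^2t$. If also $U(t)\le\varepsilon$, then by (5) and (7) some point $p'$ of a fixed $\varepsilon$-net of the unit sphere satisfies
$$|p'^\top x(t-k)|\,m(t-k)\le C\varepsilon\lambda^{-k}\ln^2t,\qquad0\le k<L.$$
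Condition on the noise and apply Lemma 2(c). Since $\beta<1$ and $\mathbb E\,m(t)^{-\beta}<\infty$,
$$\mathbb E\Big[\mathbf 1_{\mathcal B_t}\prod_{k<L}\big(|p'^\top x(t-k)|\,m(t-k)\big)^{-\beta}\Big]\le(C\ln t)^L.$$
The net has at most $(3/\varepsilon)^n$ points. Markov's inequality and (8) therefore give
$$\mathbb P(\mathcal B_t,\ U(t)\le\varepsilon_t)\le t^{-\gamma^2\beta/\nu+o(1)}.$$
This is summable, so almost surely $U(t)>\varepsilon_t$ for large $t$. Every $U(s)$ is positive, because $\rho_1\ne0$ and $\theta^\circ$ is interior. As $\varepsilon_t$ decreases to zero, $\min_{s\le t}U(s)\ge\varepsilon_t$ for large $t$.

*A reference trajectory.* Consider the vector space of $n(n+1)$-periodic solutions of $\bar x_k=F\bar x_{k+1}+G\bar u_k$. Put $\Sigma(\bar x)=\sum_{k\ge0}\lambda^k\bar x_k\bar x_k^\top$. We claim that some solution has $\Sigma\succ0$ and $\bar x_k^\top\Sigma^{-1}e_i\ne0$ for all $k$.

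Fix $k$. Any state can be steered to any other in $n$ steps. So there is a solution $\bar x'$ which visits $e_1,\ldots,e_n$ and has $\bar x'_k=0$. There is also a solution $\bar x''$ with $\bar x''_k=\Sigma(\bar x')^{-1}e_i$. The polynomial $\det\Sigma\cdot\bar x_k^\top\operatorname{adj}(\Sigma)e_i$ is then nonzero at $\bar x'+h\bar x''$ for small $h>0$. The product of these polynomials over one period is not identically zero, which proves the claim. Fix such a solution, and let $\varsigma_k$ be the sign of $\bar x_k^\top\Sigma^{-1}e_i$.

*Upper bound.* Let $\gamma<1$ and $s\in[t/2,t]$. Suppose that $\mathcal B_t$ holds and that, for a fixed $K>0$,
$$\|x(s-k)-K\bar x_k\|\le Kh,\qquad0\le k<L.\tag{9}$$
Then $K^{-2}P(s)^{-1}=\Sigma+O(h)+o(1)$, because $\lambda^L\ln^2t\to0$. Fix $h$ small, independently of $K$. For large $t$, we then have $\|P(s)\|\le C$, and $e_i^\top P(s)x(s-k)$ has sign $\varsigma_k$ for all $k<L$. If moreover
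$$1+\varsigma_kv(s-k)\le\varepsilon\lambda^{-k},\qquad0\le k<L,\tag{10}$$
then each of the last $L$ samples contributes at most $C\varepsilon$ to (5). The older samples and the prior contribute at most $C\lambda^L\ln t$. Hence $U(s)\le C\varepsilon\ln t$.

To obtain (9), we require
$$\|u(s-k)-K\bar u_k\|\le h',\qquad0\le k<2L.\tag{11}$$
On $\mathcal B_t$, stability of $F$ then bounds the left side of (9) by $C(h'+\|H\|)+o(1)$, with $C$ independent of $K$. Under Assumption 2, where $H=0$, take $K$ small and then $h'$ small. Under Assumption 2′, take $h'=1$ and $K$ large. In both cases (9) follows, and (11) has probability at least $c^L$.

By (8), the event (10)–(11) has probability at least $t^{-\gamma^2+o(1)}$. There are $t^{1-o(1)}$ values of $s$ for which these events use disjoint samples and are thus independent. The probability that all of them fail is summable in $t$. Almost surely, $\min_{s\le t}U(s)\le C\varepsilon_t\ln t$ for large $t$. Letting $\gamma\to1$ in both bounds concludes the proof. ∎

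The exponent in (8) is the classical one for small deviations of geometrically weighted sums [14]. The additional difficulty here is that the weights (7) depend on the whole trajectory.

Theorem 1 gives an asymptotic explanation of the observation in [1]: a smaller $\lambda$ is always eventually better. It also shows that, for any fixed $\lambda$, the width decreases more slowly than every power of $t$.

## 4. A limit for all linear reference identifiers

### 4.1. The exponent

Define
$$\sigma_1=\nu,\qquad\sigma_{k+1}=\nu+\frac{k\sigma_k}{k+\sigma_k}.\tag{12}$$
We write $\sigma=\sigma_n$ and
$$\eta^\star(t)=\max\{t^{-1/\sigma},\ \mu^{1/(1+\sigma)}\}.$$

The following informal count motivates (12). To certify $\theta_i^\circ$ to accuracy $\eta$, one needs a sample with margin about $\eta$. The gain does not see the margins, so about $\eta^{-\nu}$ samples must be tried. Waiting for a regressor within angle $\phi$ of $e_i$ takes about $\phi^{-(n-1)}$ steps. It leaves a problem in dimension $n-1$ with relative accuracy $\eta/\phi$, which takes $(\eta/\phi)^{-\sigma_{n-1}}$ steps. Balancing these two durations gives (12).

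Let $\alpha_1=1$ and $\alpha_{k+1}=\alpha_k(n-k)/(n-k+\sigma_{n-k})$ for $k<n$. For $\eta\in(0,1]$, put
$$\eta_k=\eta^{\alpha_k},\qquad\phi_k=\eta_k/\eta_{k+1}\ \ (k<n),\qquad\phi_n=1.$$
Thus $\eta=\eta_1\le\cdots\le\eta_n\le1$.

**Lemma 3.** For $k=1,\ldots,n$,
$$(\eta_1\cdots\eta_k)^\nu\,\phi_k^{\,n-k}=\eta^\sigma.\tag{13}$$
Moreover, with $L_n(-\nu)=\sum_{k=0}^n\binom nk\nu^k/k!$ the Laguerre polynomial at $-\nu$,
$$\sigma_n=n\Big(\frac{L_n(-\nu)}{L_{n-1}(-\nu)}-1\Big),\qquad\sqrt{\nu n}-\tfrac12\le\sigma_n\le\sqrt{\nu n}+\nu.$$

*Proof.* For $k<n$, the definitions give
$$(n-k)(\alpha_k-\alpha_{k+1})=\sigma_{n-k}\alpha_{k+1}=(\sigma_{n-k+1}-\nu)\alpha_k.$$
The second equality telescopes to $\nu(\alpha_1+\cdots+\alpha_k)+\sigma_{n-k}\alpha_{k+1}=\sigma$. This gives (13) for $k<n$, and also for $k=n$ since $\sigma_1=\nu$.

The closed form satisfies (12) by the recurrence $(k+1)L_{k+1}=(2k+1+\nu)L_k-kL_{k-1}$ at $-\nu$.

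The map $\psi_k(a)=\nu+ka/(k+a)$ is increasing. Its positive fixed point $\nu/2+\sqrt{\nu k+\nu^2/4}$ increases with $k$, so by induction it bounds $\sigma_{k+1}$. Finally, let $l_k>0$ solve $l_k^2+l_k=\nu k$. Then $l_1\le\nu$ and
$$\psi_k(l_k)\ge\nu+l_k-l_k^2/k=(1+1/k)l_k\ge l_{k+1}.$$
Hence $\sigma_n\ge l_n\ge\sqrt{\nu n}-1/2$. ∎

### 4.2. Samples that a linear identifier can single out

The state $z(s)$ may mix all the past outputs. The next two lemmas show that it can nevertheless exploit only a bounded number of small margins.

Fix $M\ge1$. A tuple $(j_1,\ldots,j_k)$ of distinct indices is *dominant* for a subspace $\mathcal V\subset\mathbb R^s$ if some $g\in\mathcal V$ satisfies
$$M|g_{j_l}|\ge\sum_{j\notin\{j_1,\ldots,j_{l-1}\}}|g_j|>0,\qquad l=1,\ldots,k.$$
The empty tuple is dominant.

**Lemma 4.** A subspace of dimension at most $d$ has at most $(dM^2)^k$ dominant $k$-tuples. If a tuple is dominant for $\mathcal G_s$ and $j\le s$, then its entries which are at most $j$ form a dominant tuple for $\mathcal G_j$.

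*Proof.* We use the standard leverage count. If $g\in\mathcal V$ and $M|g_j|\ge\|g\|_1>0$, then the $j$-th diagonal entry of the orthogonal projector onto $\mathcal V$ is at least $g_j^2/\|g\|^2\ge M^{-2}$. The trace is at most $d$, so there are at most $dM^2$ choices of $j_1$. Set coordinate $j_1$ to zero throughout $\mathcal V$ and repeat. The second claim follows from (6), since truncating $g$ only decreases the sums in the definition. ∎

**Lemma 5.** Under Assumption 1 there is $C_1$, depending only on the noise law, with the following property. Let $\mathcal V\subset\mathbb R^s$ be a fixed subspace of dimension at most $d$, and let $\zeta\in(0,1]$. The probability that some nonzero $g\in\mathcal V$ satisfies
$$M\|g\|_\infty\le\|g\|_1,\qquad\sum_j|g_j|m(j)\le\zeta\|g\|_1\tag{14}$$
is at most $(3/\zeta)^d(C_1\zeta)^{\nu M}$.

*Proof.* We have $\mathbb Ee^{-am(j)}\le Ca^{-\nu}$. On any bounded range of $a\ge0$, convexity also gives $\mathbb Ee^{-am(j)}\le1-c'a$. Hence there is $c>0$ with $\mathbb Ee^{-am(j)}\le(1+ca)^{-\nu}$ for all $a\ge0$.

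Fix $g$ with $\|g\|_1=1$ and $\|g\|_\infty\le1/M$. By concavity, $\sum_j\ln(1+ca|g_j|)\ge M\ln(1+ca/M)$. Taking $a=\nu M/(2\zeta)$,
$$\mathbb P\Big(\sum_j|g_j|m(j)\le2\zeta\Big)\le e^{2a\zeta}(1+ca/M)^{-\nu M}\le(C_1\zeta)^{\nu M}.$$
The set of such $g$ in $\mathcal V$ contains a $\zeta$-net for $\|\cdot\|_1$ with at most $(3/\zeta)^d$ points. Since $0\le m(j)\le1$, a union bound over the net gives the result. ∎

### 4.3. The lower bound

**Theorem 2.** Let Assumptions 1 and 2 hold, with $\|\theta^\circ(0)\|_\infty\le R/2$ and $\|\delta(t)\|_\infty\le\mu/2$ for all $t$. Then every linear interval estimator of order $d$ satisfies
$$\mathbb P\big(w_i(t)\le\kappa\,\eta^\star(t)\big)\le C\,d^{(4+\nu)n}\kappa^\nu$$
for all $i$, all $t\ge1$ and all $\kappa\in(0,1]$.

*Proof.* By enlarging $C$, we may assume that $\kappa$ is below a small constant, in particular $\kappa\le\min(1,R)/4$. Put
$$\eta=\eta^\star(t),\qquad T=\lceil\eta^{-\sigma}\rceil,\qquad\tau_k=\frac{\eta}{2b\eta_k},\qquad M=\frac{2d+\sigma/\alpha_n}{\nu}.$$
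Then $1\le M\le Cd$, $T\le t$ and $T\eta^\sigma\le2$. Moreover, either $T=t$ or $\mu T\ge\eta$.

*Step 1: a certificate.* Suppose that $w_i(t)\le\kappa\eta$. By Lemma 1 and (5), there are $s\le t$ and $g\in\mathcal G_s$ with
$$\sum_j|g_j|m(j)+\frac R2\|\rho_1\|+\frac\mu2\sum_{j=1}^t\|\rho_j\|\le\kappa\eta.\tag{15}$$
It follows that
$$\sum_{j>t-T}|g_j|\ge\frac1{2b}=\tau_1.\tag{16}$$
Indeed, otherwise $\|\rho_j\|>1/2$ for all $j>t-T$. The left side of (15) would then exceed $R/4$ if $T=t$, and $\eta/4$ if $\mu T\ge\eta$. In particular, (16) gives $s>t-T$.

Order the coefficients as $|g_{j_1}|\ge|g_{j_2}|\ge\cdots$, and put $S_l=\sum_{l'\ge l}|g_{j_{l'}}|$. Let $k$ be the largest integer in $\{1,\ldots,n\}$ such that $S_l\ge\tau_l$ for all $l\le k$. It exists by (16).

*Step 2: the certificate is concentrated.* Put $\zeta=2b\kappa\eta_n$. For each $s'\in(t-T,t]$ and each dominant tuple of $\mathcal G_{s'}$ of length less than $n$, form a subspace by setting those coordinates to zero in $\mathcal G_{s'}$. Let $\mathcal E$ be the event that one of these subspaces contains a nonzero vector satisfying (14).

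The subspaces depend only on the regressors. For small $\kappa$ we have $\zeta\le1$ and $3C_1^2\zeta\le1$. Lemmas 4 and 5 then give
$$\mathbb P(\mathcal E)\le Tn(dM^2)^n(C_1\zeta)^{\sigma/\alpha_n}\le Cd^{3n}\kappa^\nu,$$
where we used $\eta_n^{\sigma/\alpha_n}=\eta^\sigma$ and $\sigma/\alpha_n\ge\nu$.

Assume that $\mathcal E$ does not occur. For $l\le k$, the vector $g$ with coordinates $j_1,\ldots,j_{l-1}$ set to zero satisfies the second inequality of (14), because $\kappa\eta\le\zeta\tau_l\le\zeta S_l$. By induction on $l$, it must violate the first. Hence $(j_1,\ldots,j_k)$ is dominant for $\mathcal G_s$, and $|g_{j_l}|\ge\tau_l/M$. By (15),
$$m(j_l)\le2bM\kappa\eta_l,\qquad l=1,\ldots,k.\tag{17}$$
Given the inputs, a fixed tuple satisfies (17) with probability at most
$$\pi_k=CM^{\nu n}\kappa^\nu(\eta_1\cdots\eta_k)^\nu.$$

*Step 3: the case $k=n$.* There are $T$ choices of $s$, and at most $(dM^2)^n$ dominant tuples for each. By (13), this case has probability at most $T(dM^2)^n\pi_n\le Cd^{(3+\nu)n}\kappa^\nu$.

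*Step 4: the case $k<n$.* Now $S_{k+1}<\tau_{k+1}\le\tau_1$. By (16), the latest of the times $j_1,\ldots,j_k$ exceeds $t-T$. By (15), $\|\rho_1\|\le\eta/2\le b\tau_{k+1}$, and so
$$\Big\|e_i-\sum_{l\le k}g_{j_l}x(j_l)\Big\|\le2b\tau_{k+1}.\tag{18}$$

List these $k$ times in increasing order. Let $I$ be the maximal final run whose consecutive gaps are less than $n$, and put $j_0=\min I$. Then $I\subset[j_0,j_0+n^2)$ and $t-T-n^2<j_0\le t$. All the other times are at most $j_0-n$.

If $j_0<n$, then (17) forces one of the first $n+n^2$ margins to be at most $2bM\kappa$. This has probability at most $C(M\kappa)^\nu$.

Suppose that $j_0\ge n$. By Lemma 4, the other $k-|I|$ times form a dominant tuple for $\mathcal G_{j_0-n}$. They therefore come from an $\mathcal F_{j_0-n}$-measurable list of at most $(dM^2)^n$ tuples. Let $V$ be spanned by $e_i$ and their regressors, so that $\dim V\le k-|I|+1$. Divide (18) by $\|(g_j)_{j\in I}\|\ge\tau_k/M$. We obtain a unit vector $\hat g\in\mathbb R^I$ with
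$$\operatorname{dist}\Big(\sum_{j\in I}\hat g_jx(j),\,V\Big)\le2bM\phi_k.\tag{19}$$

Fix $j_0$, $I$ and a tuple from the list, and condition on $\mathcal F_{j_0-n}$. The unit sphere of $\mathbb R^I$ has a $\phi_k$-net with at most $C\phi_k^{1-|I|}$ points. If (19) holds, some net point satisfies it with right side $CM\phi_k$. By Lemma 2(a) and boundedness of the regressors, each net point does so with probability at most $C(M\phi_k)^{n-k+|I|-1}$. Hence (19) has a solution with probability at most $CM^n\phi_k^{n-k}$.

There are at most $T+n^2$ values of $j_0$. For each, there are at most $C$ choices of $I$ and of the positions of its elements in $(j_1,\ldots,j_k)$. The noise is independent of the inputs, so the total probability is at most
$$C(T+n^2)(dM^2)^nM^n\phi_k^{n-k}\pi_k\le Cd^{(4+\nu)n}\kappa^\nu,$$
by (13). Adding the bounds over all cases concludes the proof. ∎

The bound is polynomial in $d$. For $\mu=0$, even an order $d=t^{o(1)}$ chosen for the horizon $t$ cannot improve the exponent.

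## 5. An optimal reference identifier

### 5.1. Derivation of the identifier

The identifier stores $n$ regressors $a_1,\ldots,a_n$ as the rows of an invertible matrix $B$, with their outputs $\bar y_k$ and acquisition times $j_k$. Initially $B=I_n/R$, $\bar y=0$ and $j_k=0$. By (2),
$$|\bar y_k-a_k^\top\theta^\circ(t)|\le\omega_k(t):=1+\mu(t-j_k)\|a_k\|_1.$$
A guaranteed interval is therefore given by the center and radius
$$\theta(t)=B^{-1}\bar y,\qquad r(t)=|B^{-1}|\,\omega(t).\tag{20}$$

Each new sample is either ignored or replaces one stored sample. Ignoring it is (4) with $q(t)=0$. Replacing row $k$ is (4) with
$$q(t)=\frac{B^{-1}e_k}{x(t)^\top B^{-1}e_k},$$
where $B$ is the matrix before the exchange.

Row exchanges are familiar from parallelotope methods [12], and aligning a new vector with a residual is the idea of orthogonal matching pursuit [15]. What matters here is the schedule of the exchanges.

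Fix a coordinate $i$ and an accuracy $\eta\in(0,1]$. Put $N_k=\lceil\eta_k^{-\nu}\rceil$ and $h=b_0/3$, with $b_0$ from Lemma 2(b). Let $\Pi_k$ be the orthogonal projector onto $\{a_1,\ldots,a_{k-1}\}^\perp$, and put $f_k=\Pi_ke_i$ and $\hat f_k=f_k/\|f_k\|$.

**Procedure Search($k$).** Repeat $N_k$ times:

1. Wait for a new regressor $x$ such that
$$\hat f_k^\top x\ge h,\qquad\|(\Pi_k-\hat f_k\hat f_k^\top)x\|\le h\phi_k.\tag{21}$$
Refuse it if it would make $B$ singular, or would make $f_{k+1}=0$ when $k<n$. These refusals exclude only a Lebesgue-null set.
2. Store the sample in row $k$.
3. If $k<n$, run Search($k+1$).

Time is divided into rounds $\ell=1,2,\ldots$, with
$$\eta^{(\ell)}=\max\{2^{-\ell},\mu^{1/(1+\sigma)}\},\qquad T_\ell=\lceil K(\eta^{(\ell)})^{-\sigma}\rceil.$$
Round $\ell$ consists of $n$ slots of length $T_\ell$. Slot $i$ runs Search(1) for coordinate $i$ and accuracy $\eta^{(\ell)}$. An unfinished search is abandoned at the end of its slot. If it finishes early, the remaining samples of the slot are ignored. The intervals (20) are intersected by (3) at every step.

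All decisions depend on the regressors only, so this is a linear interval estimator of order $n$. With rank-one updates of $B^{-1}$ and a Gram–Schmidt basis, it needs $O(n^2)$ stored numbers and $O(n^2)$ arithmetic operations per sample.

### 5.2. Width of the estimate

**Lemma 6.** Let Assumptions 1 and 2 hold.

(a) Conditionally on the past, the mean duration of Search(1) is at most $C\eta^{-\sigma}$.

(b) Condition on all the inputs, and suppose that the search ends within $T$ steps. Then the expected value of $w_i$ at its end is at most $C(\eta+\mu T)$.

*Proof.* (a) The set (21) meets the ball of radius $b_0$ in volume at least $c\phi_k^{n-k}$. By Lemma 2(b), applied every $t_0$ steps, a wait at level $k$ has mean at most $C\phi_k^{-(n-k)}$. There are $N_1\cdots N_k\le2^n(\eta_1\cdots\eta_k)^{-\nu}$ such waits. The claim follows from (13).

(b) The accepted samples form a tree, with $N_k$ children at each node of depth $k-1$. When a leaf is accepted, the rows of $B$ are the regressors along its path. Write $e_i=\sum_kg_ka_k$, so that $g^\top$ is row $i$ of $B^{-1}$.

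By (21), the angle between $f_k$ and $\Pi_ka_k$ has tangent at most $\phi_k$. Hence
$$\|f_{k+1}\|\le\phi_k\|f_k\|\quad(k<n),\qquad\|f_k\|\le\eta/\eta_k.$$
Taking the inner product of $e_i=\sum_lg_la_l$ with $\hat f_k$ gives
$$g_k\,\hat f_k^\top a_k=\|f_k\|-\sum_{l>k}g_l\,\hat f_k^\top a_l.$$
Since $\hat f_k^\top a_k\ge h$, backward induction yields $|g_k|\le C\|f_k\|\le C\eta/\eta_k$. The sum on the right is then at most $C\phi_k\|f_k\|$ in modulus for $k<n$, and it is empty for $k=n$. So all the $g_k$ are positive when $\eta$ is below a constant. For larger $\eta$, the claim already follows from $|g_k|\le C$.

For small $\eta$, the upper end of (20) at the leaf exceeds the true parameter by at most
$$C\sum_{k=1}^n\frac{\eta}{\eta_k}\big(1+v(j_k)\big)+C\mu T.\tag{22}$$
Given the inputs, the tree is fixed and its nodes carry independent noises. Descend from the root, choosing at each level the child with the smallest $1+v$. This choice is made only in the analysis, since the estimator visits every leaf. At level $k$, the chosen value has mean at most
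$$\int_0^2e^{-cN_ka^\nu}\,da\le CN_k^{-1/\nu}\le C\eta_k.$$
So (22) has mean at most $C(\eta+\mu T)$ at the chosen leaf. By (3), the excess grows by at most $2\mu$ per step afterwards. Choosing the smallest $1-v$ instead bounds the lower excess. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $K$ be a sufficiently large constant. For every parameter trajectory satisfying (2), the estimator above satisfies
$$\mathbb E\,w_i(t)\le C\eta^\star(t)\qquad\text{for all }i\text{ and all }t\ge1.$$

*Proof.* By Lemma 6(a) and Markov's inequality, we can choose $K$ so that each search is abandoned with conditional probability at most $1/4$.

Let $t$ lie in round $\ell+1$, where $\ell\ge0$, and put $\eta^{(0)}=1$. Let $D\le\ell$ be the number of consecutive abandoned searches for coordinate $i$, counted backwards from round $\ell$. It depends only on the inputs, and $\mathbb P(D\ge k)\le4^{-k}$.

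If $D<\ell$, apply Lemma 6(b) to round $\ell-D$ and propagate the bound by (3). If $D=\ell$, use $w_i(t)\le2R+2\mu t$. In both cases,
$$\mathbb E[w_i(t)\mid\text{inputs}]\le C\eta^{(\ell-D)}+C\mu(D+2)T_{\ell+1}\le C\,2^D\eta^{(\ell)}.$$
The last step uses $\mu\le(\eta^{(\ell+1)})^{1+\sigma}$. Since $\mathbb E\,2^D\le2$, we get $\mathbb Ew_i(t)\le C\eta^{(\ell)}$.

Finally, $t\le n(T_1+\cdots+T_{\ell+1})\le C2^{\ell\sigma}$. Therefore $\eta^{(\ell)}\le C\eta^\star(t)$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and fix $d\ge n$. There is $c_d>0$ such that, for all $t\ge1$ and $\mu\in[0,1]$,
$$c_d\,\eta^\star(t)\le\inf\,\sup\,\max_i\mathbb E\,w_i(t)\le C\eta^\star(t).$$
The infimum is over linear interval estimators of order at most $d$, and the supremum is over parameter trajectories satisfying (2).

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 2 to $\theta^\circ\equiv0$, with $\kappa$ chosen so that the probability is at most $1/2$. ∎

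**Remark 1.** The schedule uses $\nu$ and two constants, $h$ and $K$, which depend on the law of the regressors. A wrong choice may slow the estimator but cannot invalidate the enclosure, since (20) relies only on (2).

## 6. Some numerical values

The table evaluates (12) for uniform noise ($\nu=1$).

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Best width, constant parameters | $t^{-1}$ | $t^{-2/3}$ | $t^{-7/13}$ | $t^{-34/73}$ | $t^{-209/501}$ |
| Best steady-state width, drift bound $\mu$ | $\mu^{1/2}$ | $\mu^{2/5}$ | $\mu^{7/20}$ | $\mu^{34/107}$ | $\mu^{209/710}$ |

A linear interval estimator of fixed order thus reaches the rate $1/t$ of the exact membership set only when $n=1$. It can beat the usual statistical rate $t^{-1/2}$, while keeping a deterministic guarantee, exactly when $n\le3$.

These are statements about orders of magnitude. The constants in Theorem 3 were not optimized and may grow quickly with $n$, so we make no claim of superiority over RLS on short records.

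## 7. Conclusion

We have determined the optimal width of interval estimators which bound the error of a linear identifier of fixed order and intersect the bounds over time. Under Assumptions 1 and 2, it is of order $\max\{t^{-1/\sigma_n},\mu^{1/(1+\sigma_n)}\}$, and an identifier of order $n$ attains it. For constant parameters and $\nu\le1$, RLS with a fixed forgetting factor gives intervals which shrink to a point, more slowly than any power of $t$ and faster for smaller $\lambda$.

The lower bound requires gains which do not see the noise. It therefore excludes output-dependent gains, ARX regressors, and schemes which feed the current interval back into the update. Future work could examine whether the truncated radii of [1] retain the rate of Theorem 1, and how the optimal exponent changes when future regressors are known.
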